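\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtcolorbox{mainbox}[1]{breakable,colback=white,colframe=black,colbacktitle=white,
  coltitle=black,fonttitle=\bfseries,sharp corners,boxrule=0.7pt,title={#1}}

\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Hp}{\mathcal H}
\newcommand{\C}{\mathcal C}
\newcommand{\Gt}{\widetilde\Gamma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
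\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{\bf Well-Posedness and Consistency of the Phase-Centered\\ Elastic Mean without Registration Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The phase-centered elastic mean averages curves after aligning them. Chabassier, Olivier, Josse and Scornet recently used it to define treatment effects that keep the shape of individual responses. Their well-posedness theorem assumes that the curves have unique optimal registrations in a compact bi-Lipschitz family, that these registrations are concentrated, and that their mean is invertible. This rules out noisy curves and mixtures of patterns. We remove all three conditions. For every law with a finite first moment and no flat pieces, each mean shape determines almost surely unique registrations, which may jump, a unique and invertible mean warp, and hence a single elastic mean. If the curves are nowhere flat and piecewise monotone, jumps have probability zero. The original definition then applies unchanged, and the total variation of the elastic mean equals the expected total variation of the curves. Under a mild moment condition on the number of monotone pieces, we also show that the elastic mean is continuous in the law wherever the mean shape is unique. This yields the consistency of the weighting and matching estimators of elastic treatment effects, which was left open.
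\end{abstract}

\section{Introduction}

Patients who respond to a treatment in the same way rarely do so at the same time, and a pointwise average of their trajectories blurs the peaks and rebounds that they have in common. Elastic shape analysis avoids this in three steps \citep{srivastava2011,srivastava2016}. It computes a mean shape, registers each curve to that shape and averages the registration warps, and then averages the registered curves at the resulting mean timing. \citet{chabassier2026} turned this procedure into a functional $\mu(P)$ of the law $P$ of the curves, the \emph{phase-centered elastic mean}, and built causal estimands from it.

Their framework rests on a well-posedness theorem \citep[Sect.~3.3]{chabassier2026}. Besides a moment condition and uniqueness of the mean shape, it needs two geometric hypotheses. Their Assumption~2 places a unique optimal registration of almost every curve in a fixed compact family of bi-Lipschitz warps. Their Assumption~(4b) confines these registrations to a ball of angular radius less than $\pi/8$ and places their mean in the same family. As the authors explain, the first hypothesis forces all curves to have the same sequence of rises and falls, and it does not hold in their own simulations. They also leave open the consistency of their estimators.

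Known results do not close this gap. Optimal \emph{pairs} of warps exist for piecewise linear curves \citep{lahiri2015} and for $C^1$ curves \citep{bruveris2016}. Existence can also be obtained by allowing warps to jump, an idea due to \citet{trouve2000} and developed for curves of bounded variation by \citet{grasmair2022}. The elastic mean, however, re-times the data curve only and needs the warp to be unique. Against a general reference, existence and uniqueness can both fail for smooth curves. For the mean warp, \citet[Thm.~3.1]{dai2022} proved existence and uniqueness of Fr\'echet means on the Hilbert sphere for supports of diameter at most $\pi/2$. This already removes the radius $\pi/8$ once absolutely continuous registrations are given, but it does not provide them or make their mean invertible.

Consistency is known when all curves are re-timed, rescaled and shifted copies of one template \citep{kurtek2011}. With noise the template is no longer recovered \citep{devilliers2017}, so the relevant limit is $\mu(P)$. The continuity theorem of \citet{jaffe2024} for Fr\'echet means in infinite dimensions does not apply even to the first step, because it implies that mean sets are compact, which is false here (Example~\ref{ex:two}).

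Our starting point is that the reference is itself a minimiser. If too many curves skip part of their trajectory near one time, inserting a short rise or fall into the reference at that time improves it. This is in the spirit of the theorem that the cut locus of a Fr\'echet mean on a manifold has probability zero \citep{le2014,lytchak2025}. Here it also gives the existence and regularity of the registrations.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.6em,itemsep=3pt]
\item \textbf{We remove the registration and concentration assumptions.} With warps allowed to jump, every mean shape determines exactly one elastic mean (Theorem~\ref{thm:main}). It is the mean of \citet{chabassier2026} whenever their assumptions hold, and their bound on its total variation is then an equality.
\item \textbf{We show that jumps do not occur for piecewise monotone, nowhere-flat curves.} Registration to a mean shape then has a unique absolutely continuous solution, whatever the order in which the curves rise and fall (Theorem~\ref{thm:classical}).
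\item \textbf{We prove continuity in the law and consistency.} The elastic mean is continuous at generic nowhere-flat laws (Theorem~\ref{thm:cont}), and the sample mean, the weighting estimator and the matching estimator are consistent at such laws (Corollary~\ref{cor:est}).
\end{itemize}

\section{Background: the three steps and their relaxation}\label{sec:background}

\subsection{The classical construction}

Time is rescaled to $[0,1]$. Let $\F$ be the space of absolutely continuous real curves, with norm $\norm f_\F=|f(0)|+\TV(f)$, where $\TV$ is the total variation. We use the same norm for curves of bounded variation, and $\norm\cdot$ is the $L^2$ norm. A curve has a \emph{flat piece} if it is constant on some interval, and it is \emph{nowhere flat} if $\dot f\ne0$ almost everywhere. Its square-root slope function is $q_f=\operatorname{sign}(\dot f)|\dot f|^{1/2}$, so that $\norm{q_f}^2=\TV(f)$.

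Let $\Gt$ be the set of non-decreasing absolutely continuous maps of $[0,1]$ onto itself, and $\Gamma$ the group of those with $\dot\gamma>0$ almost everywhere. They act by $q*\gamma=(q\circ\gamma)\sqrt{\dot\gamma}$. The shape $[q]$ is the closure of $q*\Gamma$. The elastic distance $d([q_1],[q_2])=\inf_{\gamma\in\Gt}\norm{q_1-q_2*\gamma}$ does not depend on the representatives \citep{bruveris2016}.

\begin{mainbox}{The classical elastic mean of $Z\sim P$ (Chabassier et al.)}
\emph{Step 1.} A mean shape minimises $[q]\mapsto\E\,d^2([q],[q_Z])$.

\emph{Step 2.} For a representative $\tilde q$ with $\tilde q\neq0$ almost everywhere, the registration $\gamma_Z$ minimises $\norm{\tilde q-q_Z*\gamma}$ over $\Gt$. The mean warp $\bar\gamma$ minimises $\E\arccos^2\inner{\sqrt{\dot\gamma}}{\sqrt{\dot\gamma_Z}}$ over $\Gt$.

\emph{Step 3.} The elastic mean is $\mu=\E[Z\circ\gamma_Z\circ\bar\gamma^{-1}]$.
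\end{mainbox}

\subsection{Warps with jumps and relaxed shapes}

Let $\W$ be the set of distribution functions $\gamma$ of probability measures $d\gamma$ on $[0,1]$, with $\gamma(0^-)=0$. It contains $\Gt$ and is compact and metrisable for weak convergence. We define $q*\gamma$ as before, using the almost-everywhere derivative, with value $0$ where $\dot\gamma=0$. The \emph{Hellinger affinity} of two finite measures is
\[
H(\nu,\nu')=\int\Big(\frac{d\nu}{d\lambda}\frac{d\nu'}{d\lambda}\Big)^{1/2}d\lambda ,
\]
where $\lambda$ is any measure dominating both. On $\Gt$ we have $H(d\gamma,d\gamma')=\inner{\sqrt{\dot\gamma}}{\sqrt{\dot\gamma'}}$.

Let $\Hp\subset L^2([0,1];\R^2)$ be the cone of pairs $p=(p^+,p^-)$ of non-negative functions. Warps act on each component, and the shape of $p$ is the closure of $p*\Gamma$. We call $p$ \emph{regular} if $|p|>0$ almost everywhere, and \emph{ordinary} if $p^+p^-=0$. Ordinary pairs are the positive and negative parts of real functions, and we write $Q_f=(q_f^+,q_f^-)$. The other pairs describe limits of finer and finer zigzags. Set
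\[
\Phi(p,f,\gamma)=\inner p{Q_f*\gamma},\qquad S(p,f)=\sup_{\gamma\in\W}\Phi(p,f,\gamma),\qquad D(p,f)=\norm p^2+\norm{q_f}^2-2S(p,f).
\]
For ordinary $p$, $D(p,f)$ is the squared elastic distance (Lemma~\ref{lem:shape}).

\begin{mainbox}{The relaxed elastic mean of $Z\sim P$}
\emph{Step 1.} Take a regular $p\in\Hp$ minimising $M(p)=\E\,D(p,Z)$.

\emph{Step 2.} The registration $\gamma_Z$ maximises $\Phi(p,Z,\cdot)$ over $\W$. The mean warp $\bar\gamma$ minimises $N(d\gamma)=\E\arccos^2H(d\gamma,d\gamma_Z)$ over $\W$.

\emph{Step 3.} The elastic mean is $\mu=\E[Z\circ\gamma_Z\circ\bar\gamma^{-1}]$.
\end{mainbox}

\section{Well-posedness of the elastic mean}

\subsection{Assumptions on the curves}

\begin{assumption}[Finite moment, no flat piece]\label{ass:one}
$P$ is a Borel law on $\F$ with $\E\norm Z_\F<\infty$, and almost surely $Z$ has no flat piece.
\end{assumption}

\begin{assumption}[Finitely many turns]\label{ass:two}
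Almost surely $Z$ is nowhere flat and has a finite number $K_Z$ of monotone pieces. Moreover, $\E K_Z^\alpha<\infty$ for some $\alpha\in(0,1]$.
\end{assumption}

\begin{remark}[Which laws are covered?]
Assumption~\ref{ass:one} follows from the assumptions of \citet{chabassier2026}, since a flat piece contradicts their uniqueness of registrations. Assumption~\ref{ass:two} holds for splines without flat pieces whose degree is fixed and whose number of knots has some positive moment. It also holds in their simulation model. Those curves form a family definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \citep{dries1994}, so $K_Z$ is bounded, and the Gaussian noise makes them nowhere flat.
\end{remark}

\subsection{Every mean shape determines one elastic mean}

\begin{mainbox}{Well-posedness without registration assumptions}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:one} hold.
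\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item \emph{(Mean shape.)} $M$ has a regular minimiser, and $0$ is not a minimiser. The ordinary minimisers are exactly the representatives of the classical mean shapes.
\end{enumerate}
Let $p$ be any regular minimiser.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt,start=2]
\item \emph{(Registration.)} For almost every $Z$, the registration $\gamma_Z\in\W$ exists and is unique. It depends measurably on $Z$, and at each fixed $t\in[0,1]$ it jumps with probability zero.
\item \emph{(Mean warp.)} The mean warp $\bar\gamma$ exists, is unique, and is an increasing homeomorphism of $[0,1]$. It belongs to $\Gamma$ if $Z$ is almost surely nowhere flat, and also if $\gamma_Z\in\Gt$ almost surely.
\item \emph{(Representative.)} The curve $\mu$ depends on $p$ only through its shape.
\item \emph{(Regularity.)} The curve $\mu$ is continuous, has end values $\E Z(0)$ and $\E Z(1)$, and satisfies $\TV(\mu)\le\E\,\TV(Z)$.
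\item \emph{(Classical case.)} Let $p$ be ordinary. For almost every $Z$, a classical registration to $\tilde q=p^+-p^-$ exists if and only if $\gamma_Z\in\Gt$, and it then equals $\gamma_Z$. If this happens almost surely, then $\bar\gamma$ is the unique classical mean warp, $\mu\in\F$, and
\begin{equation}\label{eq:tv}
\TV(\mu)=\E\,\TV(Z).
\end{equation}
\end{enumerate}
\end{theorem}
\end{mainbox}

We call each curve obtained in this way \emph{an} elastic mean of $P$. If $P$ has exactly one classical mean shape, which is Assumption~(4a) of \citet{chabassier2026}, we write $\mu(P)$ for the corresponding curve. Thus $\mu(P)$ is well defined without their Assumptions~2 and~(4b). By point~(vi), it is their elastic mean when these assumptions hold.

\begin{proof}[Outline of the proof]
Stationarity of $p$ makes the registered transform $Q_Z*\gamma_Z$ almost surely unique. Two different optimal warps can then be spliced into an optimal warp that jumps at a prescribed time. Inserting a monotone stretch into $p$ shows that such a jump has probability zero. The mean warp solves a convex problem, whose first-order condition shows that it neither jumps nor pauses. Details are in Appendix~\ref{app:main}.
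\end{proof}

\begin{remark}[An exact form of the template bias]
Identity~\eqref{eq:tv} says that none of the variation added by noise is averaged out. The noise curves simulated by \citet{chabassier2026} have expected total variation $(112\pi/3)^{1/2}\sigma_\varepsilon\approx10.8\,\sigma_\varepsilon$. This is in line with the values $1.0$ and $3.1$ that they report for the mean of their nearly flat control arm at $\sigma_\varepsilon=0.1$ and $0.3$.
\end{remark}

\subsection{Piecewise monotone curves need no relaxation}

\begin{mainbox}{Validity of the classical construction}
\begin{theorem}\label{thm:classical}
Let Assumptions~\ref{ass:one} and~\ref{ass:two} hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item For every regular minimiser of $M$, almost surely $\gamma_Z\in\Gt$. The moment of $K_Z$ is not needed for this point.
\item A classical mean shape exists. If it is unique, it is the only shape minimising $M$.
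\end{enumerate}
Hence, for each classical mean shape, the classical registrations exist and are almost surely unique, the classical mean warp is unique and lies in $\Gamma$, and $\mu\in\F$ satisfies~\eqref{eq:tv}.
\end{theorem}
\end{mainbox}

\begin{proof}[Outline of the proof]
Theorem~\ref{thm:main} still allows jumps at a random time with an atomless law. If they occur, a share of at least a constant times $r$ of the curves jump in some window of length $r$. Moving each of these jumps to a common time costs only $O(r^2)$. A stretch of height $r^3$ inserted there gains order $r^{5/2}$ at a total cost of $O(r^3)$, which is impossible. For (ii), a Harnack-type inequality shows that no curve turns near a typical time at which a minimiser both rises and falls. The rises and falls can then be separated, in either order. Details are in Appendix~\ref{app:classical}.
\end{proof}

\begin{example}[Uniqueness of the mean shape cannot be dropped]\label{ex:two}
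Let $Z(t)=\pm t$ with equal probabilities. Neither curve has a classical registration to the other. Lemma~\ref{lem:formula} gives $M(p)=\frac12+\sum_\pm(\norm{p^\pm}-\frac12)^2$, so every curve with total rise and total fall $\frac14$ represents a mean shape. For the constant-speed curve that rises and then falls, the registrations are $\min(2t,1)$ and $\max(2t-1,0)$, the mean warp is the identity, and $\mu(t)=\min(t,1-t)$. The opposite order gives $-\mu$. The set of mean shapes is not compact: along zigzags with more and more equal teeth the range tends to $0$ while the total variation stays $\frac12$, and both quantities are continuous for $d$.
\end{example}

\subsection{Continuity in the law}

Let $W_1$ be the Wasserstein distance between laws on $(\F,\norm\cdot_\F)$, and let $\mathcal P$ be the set of laws with a finite first moment whose curves are almost surely nowhere flat. We call $P\in\mathcal P$ \emph{determinate} if $M$ has exactly one minimising shape and that shape is ordinary. Under Assumption~\ref{ass:two}, Theorem~\ref{thm:classical} shows that this just means that the classical mean shape is unique.

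\begin{mainbox}{Continuity of the elastic mean}
\begin{theorem}\label{thm:cont}
Let $P$ be determinate, let $P_n$ satisfy Assumption~\ref{ass:one} and $W_1(P_n,P)\to0$, and let $\mu_n$ be any elastic mean of $P_n$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item We have $\norm{\mu_n-\mu(P)}_\infty\to0$.
\item If the registrations under $P$ lie in $\Gt$ almost surely, as they do under Assumption~\ref{ass:two}, then $\norm{\mu_n-\mu(P)}_\F\to0$.
\end{enumerate}
Moreover, the determinate laws form a dense $G_\delta$ subset of the Baire space $(\mathcal P,W_1)$.
\end{theorem}
\end{mainbox}

The difficulty is that the mean warp depends on the derivatives of the registrations, while compactness only gives their weak convergence. The proof (Appendix~\ref{app:cont}) recovers the derivatives from optimality.

\section{Estimation of elastic treatment effects}

We observe independent copies of $(X,A,Y)$, with covariates $X$, a binary treatment $A$ and potential outcome curves $Y^{(0)},Y^{(1)}$. We keep the causal assumptions of \citet{chabassier2026}: $Y=Y^{(A)}$, each $Y^{(a)}$ is independent of $A$ given $X$, and the propensities $e_a(X)=\mathbb P(A=a\mid X)$ are bounded away from zero. Let $P_{a,x}$ be the law of $Y^{(a)}$ given $X=x$, and let $\Delta_{\mathrm{loc}}$ be the difference of conditionally independent draws from $P_{1,X}$ and $P_{0,X}$. Their two identifiable estimands are
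\[
\tau_{\mathrm{pop}}=\mu(Y^{(1)})-\mu(Y^{(0)}),\qquad \tau_{\mathrm{loc}}=\mu(\Delta_{\mathrm{loc}}),
\]
where a random curve stands for its law.

Their estimator $\hat\tau_{\mathrm{pop}}$ is a difference of elastic means of the probability measures $\hat P_a\propto\sum_i\ind_{A_i=a}\,\hat e_a(X_i)^{-1}\delta_{Y_i}$. Their estimator $\hat\tau_{\mathrm{loc}}$ is an elastic mean of the empirical law $\hat P_{\mathrm{loc}}$ of the $nk$ treated-minus-control differences formed by matching each unit to its $k$ nearest neighbours in the other arm. Here $k$ is fixed, ties are broken without using the outcomes, and any global minimiser may be used in Step~1.

\begin{mainbox}{Consistency of the estimators}
\begin{corollary}\label{cor:est}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=2pt]
\item The elastic means of an i.i.d.\ sample from a determinate law $P$ converge uniformly to $\mu(P)$, almost surely.
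\item Suppose that the laws of $Y^{(0)}$ and $Y^{(1)}$ are determinate, that $\hat e_a\ge c>0$, and that $n^{-1}\sum_i|\hat e_a(X_i)-e_a(X_i)|\to0$ in probability. Then $\norm{\hat\tau_{\mathrm{pop}}-\tau_{\mathrm{pop}}}_\infty\to0$ in probability.
\item Suppose that the law of $\Delta_{\mathrm{loc}}$ is determinate, that $X$ has an atomless law on a compact metric space, that each $x\mapsto P_{a,x}$ is $W_1$-continuous with finite first moments, and that the matched differences almost surely have no flat piece. Then $\norm{\hat\tau_{\mathrm{loc}}-\tau_{\mathrm{loc}}}_\infty\to0$ in probability.
\end{enumerate}
In each case the convergence holds in $\norm\cdot_\F$ if the target laws satisfy Assumption~\ref{ass:two}.
\end{corollary}
\end{mainbox}

\noindent The proof is given in Appendix~\ref{app:est}.

\section{Discussion and conclusion}

Uniqueness of the registrations and invertibility of the mean warp follow from the optimality of the mean shape. For piecewise monotone, nowhere-flat curves, so does the existence of classical registrations. Elastic treatment effects can therefore be defined and consistently estimated for noisy curves and mixtures of patterns. The remaining geometric condition is uniqueness of the mean shape. It is generic, but it cannot be removed, and we have not verified it for any particular applied model.

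Outside Assumption~\ref{ass:two}, we do not decide whether jumps and relaxed shapes are really needed for nowhere-flat curves. We give no convergence rates or confidence bands. Finally, our results concern global minimisers over all warps, and do not cover local minimisers or a fixed bound on the warp slopes.

\appendix
\bigskip\hrule
\section*{Annex: standard facts, auxiliary results and proofs}

\section{Standard facts used in the proofs}

\paragraph{Notation.} The letter $\sigma$ denotes a sign. We write
\[
\rho_p^\sigma=(p^\sigma)^2\,dt,\qquad V_f^\sigma(s)=\int_0^s(q_f^\sigma)^2,\qquad V_f=V_f^++V_f^- .
\]
The function $V_f$ is strictly increasing exactly when $f$ has no flat piece. For a non-decreasing right-continuous $F\ge0$, $dF$ is the measure with $dF[0,t]=F(t)$.

\begin{enumerate}[label=(T\arabic*),leftmargin=3em,itemsep=3pt]
\item\label{T:chain} \textbf{Chain rule.} If $F\in\F$ and $\gamma\in\W$, then $F\circ\gamma$ has derivative $(\dot F\circ\gamma)\dot\gamma$ almost everywhere \citep{serrin1969,leoni2017}. Hence $y\mapsto y*\gamma$ is a positive linear contraction of $L^2$, and an isometry if $\gamma\in\Gt$. We have $(y*\gamma)*\beta=y*(\gamma\circ\beta)$ if $\beta\in\Gamma$, or if $\beta,\gamma\in\Gt$. A continuous strictly increasing function whose derivative is positive almost everywhere has an absolutely continuous inverse.

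\item\label{T:orbit} \textbf{Orbits.} The shape of a non-zero $p\in L^2([0,1];\R^d)$ contains exactly one element $\hat p$ of constant modulus. It equals $\hat p*\Gt$, and its regular elements form $\hat p*\Gamma$ \citep[Cor.~9, Lem.~11, Prop.~12]{bruveris2016}.

\item\label{T:hell} \textbf{Affinity.} $H$ is jointly upper semicontinuous for weak convergence of finite measures on $[0,1]$ \citep{goffman1964}. It is invariant under a common homeomorphism, and it vanishes exactly on mutually singular pairs. For probability measures, $|H(\nu,\nu_1)-H(\nu,\nu_2)|$ and $\frac12|\nu_1-\nu_2|([0,1])$ are at most $(2-2H(\nu_1,\nu_2))^{1/2}$.

\item\label{T:select} \textbf{Selections.} A closed subset of $\F\times\W$ with a non-empty section over every $f$ has countably many Borel selections whose values are dense in each section \citep[Ch.~18]{aliprantis2006}.

\item\label{T:holder} \textbf{Transforms.} $\norm{Q_f-Q_g}^2\le\norm{q_f-q_g}^2\le2\norm{f-g}_\F$, by the corresponding pointwise inequalities. Piecewise linear curves with non-zero slopes are dense in $\F$.

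\item\label{T:wass} \textbf{Wasserstein convergence.} Convergence in $W_1$ is weak convergence together with convergence of the first moment \citep[Thm.~6.9]{villani2009}. By Skorokhod's representation and Scheff\'e's lemma, there are then $Z_n\sim P_n$ and $Z\sim P$ with $\norm{Z_n-Z}_\F\to0$ almost surely and in mean.

\item\label{T:polya} \textbf{P\'olya's theorem.} Non-decreasing functions on $[0,1]$ that converge pointwise to a continuous function converge uniformly.
\end{enumerate}

\section{Auxiliary lemmas on the relaxed distance}

The first lemma is a version of the semicontinuity argument of \citet{trouve2000} and \citet{grasmair2022}. The second is close to the description of optimal matchings in \citet{lahiri2015}.

\begin{lemma}[Semicontinuity]\label{lem:usc}
For $p\in\Hp$ and each sign,
\begin{equation}\label{eq:aff}
\inner{p^\sigma}{q_f^\sigma*\gamma}=H\big(\rho_p^\sigma,d(V_f^\sigma\circ\gamma)\big),
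\end{equation}
and this is upper semicontinuous in $(f,\gamma)\in\F\times\W$. In particular the supremum defining $S$ is attained. Moreover,
\begin{equation}\label{eq:lip}
|\Phi(p,f,\gamma)-\Phi(p',f',\gamma)|\le\norm{p-p'}\norm{q_f}+\norm{p'}\norm{q_f-q_{f'}},
\end{equation}
and the same bound holds for $S$.
\end{lemma}

\begin{proof}
By \ref{T:chain}, the absolutely continuous part of $d(V_f^\sigma\circ\gamma)$ has density $(q_f^\sigma*\gamma)^2$, which gives \eqref{eq:aff}. If $(f_n,\gamma_n)\to(f,\gamma)$, then $V_{f_n}^\sigma\circ\gamma_n\to V_f^\sigma\circ\gamma$ at $t=1$ and at every continuity point of $\gamma$. The measures therefore converge weakly, and \ref{T:hell} applies. The bound \eqref{eq:lip} follows from \ref{T:chain} and \ref{T:holder}.
\end{proof}

Let $f$ be piecewise monotone with no flat piece. Let $0=s_0<\dots<s_K=1$ delimit its pieces, which have alternating signs $\sigma_j$ and heights $h_j=|f(s_j)-f(s_{j-1})|>0$. A \emph{schedule} is a sequence $\mathbf t=(0=t_0\le\dots\le t_K=1)$. Put $m_j=\rho_p^{\sigma_j}[t_{j-1},t_j]$, and define $\gamma_{\mathbf t}\in\W$ by $\gamma_{\mathbf t}(1)=1$ and
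\begin{equation}\label{eq:sched}
V_f(\gamma_{\mathbf t}(t))=V_f(s_{j-1})+h_j\,\frac{\rho_p^{\sigma_j}[t_{j-1},t]}{m_j},\qquad t_{j-1}\le t<t_j,
\end{equation}
with $0/0=0$.

\begin{lemma}[Schedules]\label{lem:formula}
We have $\Phi(p,f,\gamma_{\mathbf t})=\sum_j\sqrt{h_jm_j}$, and $S(p,f)$ is the maximum of this sum over all schedules.
\end{lemma}

\begin{proof}
The first claim follows by differentiating \eqref{eq:sched}. Given $\gamma\in\W$, let
\begin{equation}\label{eq:turn}
t_j=\inf\{t:\gamma(t)\ge s_j\},\qquad 0<j<K.
\end{equation}
On $(t_{j-1},t_j)$, $\gamma$ takes values in $[s_{j-1},s_j]$. There, only the component $\sigma_j$ of $Q_f*\gamma$ can be non-zero, and its square has integral at most $h_j$. The Cauchy--Schwarz inequality gives $\Phi(p,f,\gamma)\le\sum_j\sqrt{h_jm_j}$.
\end{proof}

Let $\C$ be the set of $p\in\Hp$ of constant modulus, and $\C_R=\{p\in\C:\norm p\le R\}$. We equip $\C$ with the metric
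\[
d_\C(p,p')=\max_\sigma\sup_t\big|\rho_p^\sigma[0,t]-\rho_{p'}^\sigma[0,t]\big| .
\]
On $\C_R$ it metrises weak-$*$ convergence of $((p^+)^2,(p^-)^2)$ in $L^\infty$, so $\C_R$ is compact.

\begin{lemma}[Relaxed shapes]\label{lem:shape}
Let $f\in\F$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $D(p*\beta,f)=D(p,f)$ for all $p\in\Hp$ and $\beta\in\Gt$.
\item $D(\cdot,f)$ is continuous on $\C_R$, and the ordinary elements are dense in $\C_R$.
\item $D((q^+,q^-),f)=d^2([q],[q_f])$ for all $q\in L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:lip} and \ref{T:holder}, we may take $f$ piecewise linear with non-zero slopes. Then (a) and the continuity in (b) follow from Lemma~\ref{lem:formula}. For the density, cut $[0,1]$ into $n$ equal intervals. On each, replace $p$ by $(\norm p,0)$ followed by $(0,\norm p)$, keeping the two masses, and let $n\to\infty$.

For (c), let $p=(q^+,q^-)$. The inequality $\inner q{q_f*\gamma}\le\Phi(p,f,\gamma)$ gives $d^2\ge D$. For the converse we may take $q$ to be a step function. For an optimal schedule, $\gamma_{\mathbf t}$ is then piecewise linear with finitely many jumps, and its slope is positive only where $q$ and $q_f\circ\gamma_{\mathbf t}$ have the same sign. Fill in the jumps of its graph, and parametrise the resulting polygonal line piecewise linearly as $(\beta_1,\beta_2)\in\Gt^2$. Then $\inner{q*\beta_1}{q_f*\beta_2}=S(p,f)$, so $d^2\le\norm{q*\beta_1-q_f*\beta_2}^2=D$.
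\end{proof}

\section{Proof of Theorem~\ref{thm:main} (well-posedness)}\label{app:main}

\subsection{Point (i) and two optimality conditions}

\begin{proof}[Proof of point (i)]
By \ref{T:orbit} and Lemma~\ref{lem:shape}(a), it suffices to minimise $M$ over $\C$. Since $D(p,f)\ge(\norm p-\norm{q_f})^2$, we may restrict to some $\C_R$. There $M$ is continuous by Lemma~\ref{lem:shape}(b) and dominated convergence, so a minimiser exists. For the constant pair $p_0=(1,1)$ we have $S(p_0,Z)\ge\int|q_Z|>0$, so $M(\varepsilon p_0)<M(0)$ for small $\varepsilon>0$. Minimisers in $\C$ are thus non-zero, hence regular. By Lemma~\ref{lem:shape}(b) and~(c), $\min M$ is the infimum of the classical objective, and the last claim follows.
\end{proof}

Fix a regular minimiser $p$. By Lemma~\ref{lem:usc}, the set $\{(f,\gamma):\Phi(p,f,\gamma)\ge S(p,f)\}$ is closed and has non-empty sections, so \ref{T:select} applies. Its Borel selections are called \emph{optimal selections}. Write
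\[
J_t^\sigma(f,\gamma)=V_f^\sigma(\gamma(t))-V_f^\sigma(\gamma(t^-))
\]
for the rise or fall of $f$ that $\gamma$ skips at time $t$. The first of the next two lemmas is the usual stationarity property of a mean shape, which is also recorded by \citet{chabassier2026}.

\begin{lemma}[Stationarity]\label{lem:stat}
Let $Z\mapsto\gamma_Z\in\W$ be Borel, let $g_Z=Q_Z*\gamma_Z$ and let $\bar g=\E g_Z$. Then $\norm{\bar g}\le\norm p$, and if equality holds then $\bar g$ minimises $M$. For an optimal selection, $\bar g=p$, and consequently
\begin{equation}\label{eq:sign}
\text{almost surely,}\quad g_Z^\sigma=0\ \text{ almost everywhere on }\{p^\sigma=0\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_0=\E\norm{q_Z}^2$. For every $p'\in\Hp$,
\[
M(p')\le c_0-\norm{\bar g}^2+\norm{p'-\bar g}^2,
\]
with equality at $p'=p$ for an optimal selection. In that case $M(p)\le M(\bar g)$ forces $\bar g=p$, and so $M(p)=c_0-\norm p^2$. For a general selection we obtain $c_0-\norm p^2\le M(\bar g)\le c_0-\norm{\bar g}^2$. Finally, \eqref{eq:sign} holds because $g_Z^\sigma\ge0$.
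\end{proof}

\begin{lemma}[Insertion]\label{lem:insert}
For all $t\in[0,1]$, $c>0$ and $\sigma$, there is a continuous $G:\F\to[0,\infty)$ with $\E G(Z)\le c^2/2$ and
\[
G(f)\ge c\sqrt{J_t^\sigma(f,\gamma)}-\big(S(p,f)-\Phi(p,f,\gamma)\big)\qquad\text{for all }f\in\F,\ \gamma\in\W .
\]
\end{lemma}

\begin{proof}
We work on the time interval $[0,2]$, which can be mapped back to $[0,1]$ by $y\mapsto\sqrt2\,y(2\,\cdot)$ without changing inner products. Let $p'$ equal $p$ on $[0,t)$ and $p(\cdot-1)$ on $[t+1,2]$. On $[t,t+1)$, let its component $\sigma$ be $c$ and the other component be $0$. Then $\norm{p'}^2=\norm p^2+c^2$.

Given $f$ and $\gamma$, put $J=J_t^\sigma(f,\gamma)$. Let $\gamma'$ equal $\gamma$ on $[0,t)$ and $\gamma(\cdot-1)$ on $[t+1,2]$, and for $0\le x<1$ let
\[
\gamma'(t+x)=\max\big\{s\in[\gamma(t^-),\gamma(t)]:V_f^\sigma(s)-V_f^\sigma(\gamma(t^-))\le xJ\big\}.
\]
This map is non-decreasing and right-continuous, and $V_f^\sigma\circ\gamma'$ has slope $J$ on $(t,t+1)$. Hence $S(p',f)\ge\Phi(p,f,\gamma)+c\sqrt J$. The function $G=S(p',\cdot)-S(p,\cdot)$ therefore satisfies the lower bound, and choosing $\gamma$ optimal shows that $G\ge0$. The inequality $M(p')\ge M(p)$ reads $\E G(Z)\le c^2/2$.
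\end{proof}

\subsection{Point (ii): the registrations are unique}

\begin{proof}
\emph{Step A (no jump at a fixed time).} For an optimal selection, Lemma~\ref{lem:insert} gives $\E\sqrt{J_t^\sigma(Z,\gamma_Z)}\le c/2$ for every $c>0$. Thus $J_t^+=J_t^-=0$ almost surely. As $V_Z$ is strictly increasing, $\gamma_Z(t^-)=\gamma_Z(t)$ almost surely.

\step{Step B (the registered transform is unique).} Let $\gamma,\gamma'$ be optimal selections, with registered transforms $g,g'$. Using $\gamma$ on a Borel set $B\subset\F$ and $\gamma'$ elsewhere gives another optimal selection. By Lemma~\ref{lem:stat}, $\E[\ind_B(g_Z-g'_Z)]=0$ for all $B$. So $g_Z=g'_Z$ almost surely.

\step{Step C (splicing).} Fix $t\in(0,1)$ and let $B=\{g_Z=g_Z',\ \gamma_Z(t)<\gamma'_Z(t)\}$. On $B$, let $\gamma_Z''$ follow $\gamma_Z$ on $[0,t)$ and $\gamma_Z'$ on $[t,1]$. Off $B$, let $\gamma''_Z=\gamma_Z$. Then $Q_Z*\gamma''_Z=g_Z$, so $\gamma''$ is an optimal selection, and it jumps at $t$ on $B$. By Step~A, $P(B)=0$. Exchanging $\gamma$ and $\gamma'$ and letting $t$ range over the rationals, we get $\gamma_Z=\gamma'_Z$ almost surely. Applied to the countable family of \ref{T:select}, this shows that the maximiser is almost surely unique.
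\end{proof}

\subsection{Point (iii): the mean warp is unique and invertible}

\begin{proof}
Write $\nu_Z=d\gamma_Z$ and $\phi=\arccos^2$. Since $-\phi'(\cos\vartheta)=2\vartheta/\sin\vartheta$ increases from $2$ to $\pi$ on $[0,\pi/2]$, the function $\phi$ is $C^1$, convex and decreasing on $[0,1]$. By \ref{T:hell} and Fatou's lemma, $N$ is lower semicontinuous, so it has a minimiser $\bar\nu=d\bar\gamma$.

\step{Step A (first-order condition and uniqueness).} Let $\nu$ be any probability measure on $[0,1]$, and work in $L^2(\lambda)$ with $\lambda=\Leb+\bar\nu+\nu$. Let $\bar\psi=(d\bar\nu/d\lambda)^{1/2}$, and let $\psi_Z$ be the square root of the density of the $\lambda$-absolutely continuous part of $\nu_Z$. For $\psi\ge0$ we have $\inner\psi{\psi_Z}=H(\psi^2\lambda,\nu_Z)$, so $\psi_Z$ is measurable in $Z$.

The function $\psi\mapsto\E\phi(\inner\psi{\psi_Z})$ is convex on $\{\psi\ge0,\ \norm\psi\le1\}$. Every element of this set lies below a non-negative unit vector, so $\bar\psi$ is a minimiser. Put
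\[
w_Z=-\phi'(H(\bar\nu,\nu_Z))\in[2,\pi],\qquad v=\E[w_Z\psi_Z]\ge0 .
\]
If $v=0$, then almost surely $\dot\gamma_Z=0$ almost everywhere, and Lemma~\ref{lem:stat} gives $p=0$. So $v\neq0$. The first-order condition $\inner v{\psi-\bar\psi}\le0$, taken at $\psi=v/\norm v$, yields
\begin{equation}\label{eq:foc}
\E[w_Z\psi_Z]=\kappa\bar\psi,\qquad\kappa=\E[w_ZH(\bar\nu,\nu_Z)]>0 .
\end{equation}
The constant $\kappa$ does not depend on $\nu$. By convexity,
\begin{equation}\label{eq:growth}
N(\nu)\ge N(\bar\nu)+\kappa\big(1-H(\nu,\bar\nu)\big),
\end{equation}
which proves uniqueness.

\step{Step B (no jump and no pause).} By \eqref{eq:foc}, a Borel set $U$ is $\bar\nu$-null if and only if, almost surely, $\psi_Z=0$ $\lambda$-almost everywhere on $U$. With point~(ii), this shows that $\bar\nu$ has no atom. Conversely, if $\bar\nu(U)=0$, then almost surely $\dot\gamma_Z=0$ almost everywhere on $U$. Hence $p=\E g_Z$ vanishes on $U$, and $\Leb(U)=0$ because $p$ is regular. Thus $\Leb\ll\bar\nu$, and $\bar\gamma$ is a homeomorphism whose derivative is positive almost everywhere. If $\nu_Z\ll\Leb$ almost surely, the same criterion gives $\bar\nu\ll\Leb$, so $\bar\gamma\in\Gamma$.

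\step{Step C (nowhere-flat curves).} Let $Z$ be almost surely nowhere flat, and suppose that the singular part $\eta$ of $\bar\nu$ has mass $|\eta|>0$. By \eqref{eq:foc}, $\E[w_ZH(\eta,\nu_Z)]=\kappa|\eta|>0$. The measures $\nu_Z$ and $d(V_Z\circ\gamma_Z)$ are the images of $ds$ and $|\dot Z|\,ds$ under the quantile function of $\nu_Z$, so they are equivalent. For some sign, therefore,
\[
c=\E H\big(\eta,d(V_Z^\sigma\circ\gamma_Z)\big)>0 .
\]
Let $\theta$ be the distribution function of $(\Leb+\eta)/(1+|\eta|)$, which is a homeomorphism by Step~B. The images of $\rho_p^\sigma+\varepsilon^2\eta$ and $\rho_p^{-\sigma}$ under $\theta$ are absolutely continuous, so they are the two measures of some $p_\varepsilon\in\Hp$. Use the warps $\gamma_Z\circ\theta^{-1}$ in \eqref{eq:aff}. Since $\eta$ and $\rho_p^\sigma$ are mutually singular,
\[
M(p_\varepsilon)\le M(p)+\varepsilon^2|\eta|-2\varepsilon c ,
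\]
which is impossible for small $\varepsilon>0$. Hence $\eta=0$ and $\bar\gamma\in\Gamma$.
\end{proof}

\subsection{Points (iv)--(vi)}

\begin{proof}
\emph{(iv)} By \ref{T:orbit}, any other regular representative is $p*\beta$ with $\beta\in\Gamma$. The map $\gamma\mapsto\gamma\circ\beta$ is a bijection of $\W$ that preserves $H$, and $\Phi(p*\beta,f,\gamma\circ\beta)=\Phi(p,f,\gamma)$. So $\gamma_Z$ becomes $\gamma_Z\circ\beta$ and $\bar\gamma$ becomes $\bar\gamma\circ\beta$. As in \citet{chabassier2026}, $\beta$ cancels in Step~3.

\step{(v)} We have $\mu=L\circ\bar\gamma^{-1}$, where
\begin{equation}\label{eq:L}
L=\E[Z\circ\gamma_Z]=\E Z(0)+L^+-L^-,\qquad L^\sigma=\E[V_Z^\sigma\circ\gamma_Z].
\end{equation}
By point~(ii) and dominated convergence, $L^\sigma$ is continuous and non-decreasing from $0$ to $\E\norm{q_Z^\sigma}^2$. All the claims follow.

\step{(vi)} By Lemma~\ref{lem:shape}(c), $\gamma\in\Gt$ is a classical registration if and only if $\inner{\tilde q}{q_Z*\gamma}=S(p,Z)$. The left side is at most $\Phi(p,Z,\gamma)$, so this forces $\gamma=\gamma_Z$. Conversely, \eqref{eq:sign} gives $\inner{\tilde q}{q_Z*\gamma_Z}=\Phi(p,Z,\gamma_Z)=S(p,Z)$.

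If $\gamma_Z\in\Gt$ almost surely, then $\bar\gamma\in\Gamma$, so it is also the unique minimiser over $\Gt$. Moreover $L^\sigma(t)=\int_0^t\E[(g_Z^\sigma)^2]$. By \eqref{eq:sign}, the two densities are carried by disjoint sets. Hence $L\in\F$ and $\TV(L)=\E\norm{q_Z}^2$, and both properties pass to $\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:classical} (the classical construction)}\label{app:classical}

Changing the representative composes all registrations with one element of $\Gamma$. We may therefore take $p\in\C$, so that $|p|\equiv\norm p$.

\subsection{Point (i): the registrations do not jump}

\begin{proof}
By Theorem~\ref{thm:main}(ii), almost every curve $f$ is nowhere flat and piecewise monotone, and has a unique registration $\gamma_f$ that does not jump at $0$ or $1$. Fix such an $f$ and an optimal schedule $\mathbf t$, so that $\gamma_f=\gamma_{\mathbf t}$. If all $m_j>0$, then $V_f\circ\gamma_f$ is absolutely continuous by \eqref{eq:sched}. So is $V_f^{-1}$ by \ref{T:chain}, and hence $\gamma_f\in\Gt$. Suppose now that some $m_j=0$.

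\step{Step A (a skipped piece is isolated).} If $m_j=0$, then $t_{j-1}=t_j$. Otherwise we could replace the value $s_{j-1}$ of $\gamma_f$ on $[t_{j-1},t_j)$ by $s_j$ and obtain a second maximiser. Take a maximal run $j_1,\dots,j_2$ of indices with $m_j=0$. Then $t_{j_1-1}=\dots=t_{j_2}=:u$ and $\gamma_f$ jumps at $u$. So $0<u<1$, which gives $j_1>1$ and $j_2<K$.

Suppose that $j_2>j_1$, and put $i=j_1-1$. The pieces $i$ and $i+2$ have the same sign, and $m_i>0=m_{i+2}$. Move $t_i=t_{i+1}$ to a point that divides the mass $m_i$ in the ratio $h_i:h_{i+2}$. This replaces $\sqrt{h_im_i}$ by $\sqrt{(h_i+h_{i+2})m_i}$, contradicting optimality. So the run is a single index $j$, with $m_{j-1},m_{j+1}>0$.

\step{Step B (moving the jump has a quadratic cost).} Move $t_{j-1}=t_j$ to a point $t\in[t_{j-2},t_{j+1}]$. This interval contains $u$ in its interior. The new warp skips piece $j$ at time $t$. Since $\sigma_{j-1}=\sigma_{j+1}$, the two neighbouring pieces contribute
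\[
\sqrt{h_{j-1}(m_{j-1}+x)}+\sqrt{h_{j+1}(m_{j+1}-x)},\qquad x=\int_u^t(p^{\sigma_{j-1}})^2 .
\]
As $t$ varies, $x$ covers $[-m_{j-1},m_{j+1}]$. The displayed function of $x$ is smooth near $0$ and maximal at $0$, so the loss is $O(x^2)$. Also $|x|\le\norm p^2|t-u|$.

It follows that $f$ belongs to one of the countably many sets $B_{\sigma,k}$ defined as follows. A curve $f$ is in $B_{\sigma,k}$ if there is $u_f\in[0,1]$ such that, for every $t\in[0,1]$ with $|t-u_f|\le1/k$, some $\gamma\in\W$ satisfies
\[
J_t^\sigma(f,\gamma)\ge k^{-2},\qquad S(p,f)-\Phi(p,f,\gamma)\le k(t-u_f)^2 .
\]

\step{Step C (gathering the jumps).} Suppose that $B_{\sigma,k}$ has outer probability $c_1>0$, and let $n\ge k$. For some $t\in\{1/n,\dots,n/n\}$, the set of $f\in B_{\sigma,k}$ with $|u_f-t|\le1/n$ has outer probability at least $c_1/n$. Apply Lemma~\ref{lem:insert} at this $t$ with $c=n^{-3/2}$. The function $G$ is measurable and non-negative, and it is at least $c/k-k/n^2$ on that set. Therefore
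\[
\frac{c_1}n\Big(\frac1{k\,n^{3/2}}-\frac k{n^2}\Big)\le\E G(Z)\le\frac1{2n^3},
\]
which is false for large $n$. Every $B_{\sigma,k}$ is thus null.
\end{proof}

\subsection{Point (ii): separating rises from falls}

\begin{proof}
Suppose that the minimiser $p$ is not ordinary, so that $U=\{p^+p^->0\}$ has positive measure. We construct two distinct classical mean shapes. With Theorem~\ref{thm:main}(i), this proves both claims.

Let $g_Z=Q_Z*\gamma_Z$. Call an interval $I$ \emph{split} if there is an event $B$ such that, almost surely, $g_Z^-=0$ on $I$ when $B$ occurs and $g_Z^+=0$ on $I$ otherwise. Steps A to~C show that almost every point of $U$ has a split neighbourhood.

\step{Step A (few curves turn near a typical time).} Define $t_j(Z)$ by \eqref{eq:turn} with $\gamma=\gamma_Z$. For $x\in(0,1)$ let $I_r=[x-r,x+r]$, and let $\omega_x(r)$ be the probability that $t_j(Z)\in I_r$ for some $0<j<K_Z$. Then
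\[
\int_0^1\omega_x(r)\,dx\le\E\min(1,2rK_Z)\le(2r)^\alpha\,\E K_Z^\alpha .
\]
By Fatou's lemma, $\liminf_{r\to0}r^{-\alpha}\omega_x(r)<\infty$ for almost every $x$. Fix such an $x\in U$ that is also a Lebesgue point of $p$ and of the integrable function $t\mapsto\E|g_Z(t)|^2$. By monotonicity, $\omega_x(r)\to0$.

Let $B$ be the event that the piece $j$ with $t_{j-1}\le x<t_j$ is rising. Put $a=\E[\ind_Bg_Z]$ and $b=\E[\ind_{B^c}g_Z]$, so that $a+b=p$, and define
\[
v=p^+(x)\,b^++p^-(x)\,a^-\ge0,\qquad F(r)=\int_{I_r}v .
\]
Write $\norm\cdot_r$ for the norm of $L^2(I_r)$. Only curves with some $t_j\in I_r$ contribute to $b^+$ or $a^-$ on $I_r$. By the Cauchy--Schwarz inequality, $(b^++a^-)^2\le\omega_x(r)\,\E|g_Z|^2$ there. Hence
\begin{equation}\label{eq:upper}
\norm v_r=O\big(\sqrt{r\,\omega_x(r)}\big),\qquad\liminf_{r\to0}r^{-1-\alpha/2}F(r)<\infty .
\end{equation}
Since $a^+=p^+-b^+$ and $b^-=p^--a^-$, and $x$ is a Lebesgue point of the bounded function $p$, we also have
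\begin{equation}\label{eq:const}
\norm{a^+-p^+(x)}_r+\norm{b^--p^-(x)}_r=o(\sqrt r).
\end{equation}

\step{Step B (re-timing one group against the other).} Let $\beta\in\Gamma$ be the identity outside $I_r$. Replace $\gamma_Z$ by $\gamma_Z\circ\beta$ on $B$. Lemma~\ref{lem:stat} gives $\norm{a*\beta+b}\le\norm{a+b}$, that is,
\[
\inner{a^+*\beta-a^+}{b^+}+\inner{a^-}{b^-*\beta^{-1}-b^-}\le0 .
\]
Both integrals are over $I_r$. By \eqref{eq:const}, replacing $a^+$ by $p^+(x)$ and $b^-$ by $p^-(x)$ changes the left side by at most $o(\sqrt r)\norm v_r$, uniformly in $\beta$. Adding the same inequality for $\beta^{-1}$ gives
\begin{equation}\label{eq:test}
\int_{I_r}v\,\Lambda_\beta\le o(\sqrt r)\,\norm v_r,\qquad\Lambda_\beta=\sqrt{\beta'}+\sqrt{(\beta^{-1})'}-2 .
\end{equation}
If $\norm v_r>0$, choose $\sqrt{\beta'}=\sqrt{2r}\,(v+\varepsilon)/\norm{v+\varepsilon}_r$ on $I_r$ and let $\varepsilon\downarrow0$. We get $\sqrt{2r}\norm v_r-2F(r)\le o(\sqrt r)\norm v_r$. So $\sqrt r\norm v_r\le2F(r)$ for all small $r$, and the right side of \eqref{eq:test} is $o(1)F(r)$.

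\step{Step C (a Harnack-type inequality).} Fix $\delta>0$ with $\delta^{\alpha/4}\le1/16$, so that $\delta<1/2$. Take $\beta(t)=t+\delta(r-|t-x|)$ on $I_r$. On $I_r\setminus[x,x+\delta r]$, with $z=\sqrt{1\pm\delta}$,
\[
\Lambda_\beta=z+\frac1z-2=\frac{\delta^2}{z(z+1)^2}\ge\frac{\delta^2}7 .
\]
On $(x,x+\delta r)$ we have $\Lambda_\beta=(1-\delta)^{1/2}+(1+\delta)^{-1/2}-2\ge-3\delta/2$. Thus $\Lambda_\beta\ge\delta^2/7-2\delta\,\ind_{I_{\delta r}}$ on $I_r$, and \eqref{eq:test} gives
\[
\tfrac{\delta^2}7F(r)-2\delta F(\delta r)\le o(1)F(r).
\]
There is therefore $r_0>0$ such that $F(\delta r)\ge\frac\delta{16}F(r)\ge\delta^{1+\alpha/4}F(r)$ for all $r\le r_0$. Iterating and using that $F$ is non-decreasing, we obtain $F(r)\ge(\delta r/r_0)^{1+\alpha/4}F(r_0)$ for $r\le r_0$. By \eqref{eq:upper}, $F(r_0)=0$. So $a^-=b^+=0$ on $I_{r_0}$, and $I_{r_0}$ is split.

\step{Step D (two ordinary minimisers).} Subintervals of split intervals are split. The maximal split dyadic intervals $I^k$, with events $B_k$, thus have disjoint interiors and cover almost all of $U$. Let $\beta^+,\beta^-\in\Gt$ be the identity off these intervals. On each $I^k$, let $\beta^+$ cross $I^k$ at speed $2$ during the first half and then pause, and let $\beta^-$ pause first and cross during the second half. Let $\beta_Z$ equal $\beta^+$ on those $I^k$ for which $B_k$ occurs, and $\beta^-$ elsewhere. Since $\gamma_Z\in\Gt$ by point~(i), \ref{T:chain} gives
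\[
\E\big[Q_Z*(\gamma_Z\circ\beta_Z)\big]=\E[g_Z*\beta_Z]=(p^+*\beta^+,\ p^-*\beta^-).
\]
This pair is ordinary and has norm $\norm p$, so it minimises $M$ by Lemma~\ref{lem:stat}.

Choose one $I^k$ that meets $U$ in positive measure, and exchange $\beta^+$ and $\beta^-$ on it. This gives a second ordinary minimiser. The two associated curves have the same total variation and agree up to the left end of $I^k$. After that, one first rises by a positive amount and the other first falls. Their constant-speed parametrisations differ, so their shapes differ by \ref{T:orbit}.
\end{proof}

\section{Proof of Theorem~\ref{thm:cont} (continuity in the law)}\label{app:cont}

\begin{proof}
Take $Z_n$ and $Z$ as in \ref{T:wass}. Let $p_n\in\C$ be the minimiser that gives $\mu_n$, and let $\gamma_n$ be the registration of $Z_n$ to $p_n$. Define $p$ and $\gamma$ in the same way for $P$. The other objects attached to $P_n$ carry an index $n$.

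\step{Step A (the mean shapes converge).} By Lemma~\ref{lem:stat}, $\norm{p_n}\le\E\norm{q_{Z_n}}$, so all $p_n$ lie in some $\C_R$. By \eqref{eq:lip} and \ref{T:holder}, $M_n\to M$ uniformly on every $\C_R$. Hence every limit point of $(p_n)$ minimises $M$. This much does not use that $P$ is determinate.

As $P$ is determinate, $d_\C(p_n,p)\to0$ and $p^\sigma=\norm p\ind_{U_\sigma}$ for a partition $U_+,U_-$ of $[0,1]$. Weak-$*$ convergence gives $\int_{U_\sigma}(p_n^{-\sigma})^2\to0$. Since $|p_n|\equiv\norm{p_n}\to\norm p$, it follows that $\norm{p_n-p}\to0$.

\step{Step B (the registrations converge).} Fix an outcome outside a null set. By \eqref{eq:lip}, $\Phi(p,Z,\gamma_n)\to S(p,Z)$. Upper semicontinuity and uniqueness give $\gamma_n\to\gamma$ in $\W$. We claim that
\begin{equation}\label{eq:liminf}
\liminf_n\inner\psi{\sqrt{\dot\gamma_n}}\ge\inner\psi{\sqrt{\dot\gamma}}\qquad\text{for every non-negative }\psi\in L^2 .
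\end{equation}

Let $\chi:[0,1]\to[0,1]$ be continuous. Split $\Phi(p,Z,\gamma_n)$ into the four terms $\inner{\chi p^\sigma}{q_Z^\sigma*\gamma_n}$ and $\inner{(1-\chi)p^\sigma}{q_Z^\sigma*\gamma_n}$. Each is upper semicontinuous in the warp, and their sum converges to its value at $\gamma$. So each converges to its value at $\gamma$. As $q_Z^\sigma*\gamma_n$ is bounded in $L^2$, this shows that
\begin{equation}\label{eq:weak}
y*\gamma_n\rightharpoonup y*\gamma\quad\text{weakly in }L^2(U_\sigma)
\end{equation}
for $y=q_Z^\sigma$. If $\xi$ is continuous, then $\xi\circ\gamma_n\to\xi\circ\gamma$ boundedly and almost everywhere, so \eqref{eq:weak} holds for $y=\xi q_Z^\sigma$. These functions are dense in the space of $L^2$ functions that vanish off $\{q_Z^\sigma>0\}$, and warps act as contractions. So \eqref{eq:weak} holds for $y_\sigma=\ind_{\{q_Z^\sigma>0\}}$.

Since $Z$ is nowhere flat, $y_++y_-=1$ almost everywhere. By \eqref{eq:sign}, $y_{-\sigma}*\gamma=0$ on $U_\sigma$, so $y_\sigma*\gamma=\sqrt{\dot\gamma}$ there. Also $y_\sigma*\gamma_n\le\sqrt{\dot\gamma_n}$. Testing \eqref{eq:weak} against $\psi$ and summing over $\sigma$ proves \eqref{eq:liminf}.

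\step{Step C (the mean warps converge).} By Theorem~\ref{thm:main}(iii), $\bar\nu$ has a Lebesgue density. Taking its square root in \eqref{eq:liminf} and applying Fatou's lemma to the bounded integrands gives $\limsup_nN_n(\bar\nu)\le N(\bar\nu)$. If $\bar\nu_n\to\nu$ along a subsequence, then along that subsequence \ref{T:hell} and Fatou's lemma give
\[
N(\nu)\le\liminf N_n(\bar\nu_n)\le\limsup N_n(\bar\nu)\le N(\bar\nu).
\]
So $\nu=\bar\nu$. By \ref{T:polya}, $\bar\gamma_n\to\bar\gamma$ uniformly. As $\bar\gamma$ is a homeomorphism, the inverses also converge uniformly.

\step{Step D (point (i)).} For fixed $t$, $\gamma$ is almost surely continuous at $t$, so $\gamma_n(t)\to\gamma(t)$ almost surely. Since $\norm{V_{Z_n}^\sigma-V_Z^\sigma}_\infty\le\norm{Z_n-Z}_\F$, the functions in \eqref{eq:L} satisfy $L_n^\sigma(t)\to L^\sigma(t)$. By \ref{T:polya}, $L_n\to L$ uniformly. With Step~C, $\mu_n=L_n\circ\bar\gamma_n^{-1}$ converges uniformly to $\mu=\mu(P)$.

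\step{Step E (point (ii)).} Now $\gamma\in\Gt$, and \eqref{eq:liminf} with $\psi=\sqrt{\dot\gamma}$ gives $H(d\gamma_n,d\gamma)\to1$ almost surely. By \ref{T:hell} and $|\phi'|\le\pi$, we get $\sup|N_n-N|\to0$. Then \eqref{eq:growth} gives $H(\bar\nu_n,\bar\nu)\to1$. Thus $d\gamma_n\to d\gamma$ and $\bar\nu_n\to\bar\nu$ in total variation.

We use the following variant of \citet[Prop.~7]{bruveris2016}. If $\beta_n\in\W$, $\beta\in\Gt$ and $d\beta_n\to d\beta$ in total variation, then
\begin{equation}\label{eq:comp}
\norm{f\circ\beta_n-f\circ\beta}_\F\to0\qquad\text{for every }f\in\F .
\end{equation}
Indeed, composition with an element of $\W$ does not increase $\norm\cdot_\F$, so we may take $f\in C^1$. On $(0,1]$, the derivative of $f\circ\beta_n$ is then the measure $\zeta_n\,d\beta_n$, where $\zeta_n(t)$ is a value of $\dot f$ on $[\beta_n(t^-),\beta_n(t)]$. Since $\beta_n\to\beta$ uniformly, $\zeta_n\to\dot f\circ\beta$ uniformly, and \eqref{eq:comp} follows.

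By \eqref{eq:comp} and dominated convergence,
\[
\norm{L_n-L}_\F\le\E\norm{Z_n-Z}_\F+\E\norm{Z\circ\gamma_n-Z\circ\gamma}_\F\to0 .
\]
Let $\beta_n=\bar\gamma\circ\bar\gamma_n^{-1}$. Then $\TV(\beta_n-\mathrm{id})=\TV(\bar\gamma-\bar\gamma_n)\to0$, and
\[
\mu_n-\mu=(L_n-L)\circ\bar\gamma_n^{-1}+(\mu\circ\beta_n-\mu).
\]
Since $\mu\in\F$, a second use of \eqref{eq:comp} gives $\norm{\mu_n-\mu}_\F\to0$.

\step{Step F (determinate laws are generic).} The set $\mathcal P$ is the zero set of the upper semicontinuous function $P\mapsto\inf_k\E\int_0^1\max(1-k|\dot Z|,0)$ on the complete space of laws with a finite first moment. It is therefore a $G_\delta$ set in that space, and so a Baire space. Let $\mathcal O_k$ be the set of $P\in\mathcal P$ such that all minimisers $p,p'\in\C$ satisfy $d_\C(p,p')+H(\rho_p^+,\rho_p^-)<1/k$. Its complement is closed by the first part of Step~A and \ref{T:hell}. The determinate laws are exactly $\bigcap_k\mathcal O_k$.

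For density we add an atom at a mean, a device of \citet{hundrieser2026}; see also \citet[Thm.~C]{huckemann2026}. Finitely supported laws on piecewise linear curves with non-zero slopes are dense in $\mathcal P$. By Theorem~\ref{thm:classical}, such a law $P$ has a minimiser $Q_f\in\C$ with $f\in\F$. The law $(1-\varepsilon)P+\varepsilon\delta_f\in\mathcal P$ has objective $(1-\varepsilon)M+\varepsilon D(\cdot,f)$, so its minimisers $p\in\C$ satisfy $D(p,f)=0$. For an optimal $\gamma$,
\[
0=D(p,f)=\norm{p-Q_f*\gamma}^2+\big(\norm{Q_f}^2-\norm{Q_f*\gamma}^2\big).
\]
Both terms are non-negative, so $p=Q_f*\gamma$ and $\norm p=\norm{Q_f}$. Comparing moduli gives $\dot\gamma=1$ almost everywhere, so $p=Q_f$. This law is thus determinate for every $\varepsilon\in(0,1)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:est} (consistency)}\label{app:est}

\begin{proof}
By Theorem~\ref{thm:cont}, it suffices to prove that the empirical laws converge in $W_1$. By \ref{T:wass} and separability, this is determined by the integrals of $\norm\cdot_\F$ and of countably many bounded Lipschitz functions. A subsequence argument shows that, for convergence in probability, these test functions $\varphi$ can be treated one at a time. Point~(a) then follows from the strong law of large numbers.

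\step{(b)} Let $w_i=\ind_{A_i=a}/e_a(X_i)$, and define $\hat w_i$ in the same way from $\hat e_a$. The causal assumptions give $\E[w_i\varphi(Y_i)]=\E\varphi(Y^{(a)})$, so $n^{-1}\sum_iw_i\varphi(Y_i)$ converges to this value. There is a constant $C$ such that, for every $R>0$,
\[
\frac1n\sum_i|\hat w_i-w_i|\,|\varphi(Y_i)|\le\frac{CR}n\sum_i|\hat e_a(X_i)-e_a(X_i)|+\frac Cn\sum_i|\varphi(Y_i)|\,\ind_{|\varphi(Y_i)|>R}.
\]
Letting $n\to\infty$ and then $R\to\infty$ shows that the left side tends to $0$ in probability. The case $\varphi=1$ handles the normalisation.

\step{(c)} Let $r_n$ be the largest matching distance. For any $r>0$, the support of $X$ is covered by finitely many balls of radius $r$ and positive probability. By positivity of the propensities, each of them eventually contains $k$ units of each arm. So $r_n\to0$ almost surely.

Let $\varphi$ be bounded and Lipschitz. The function $\Psi(x,x')=\iint\varphi(y-y')\,P_{1,x}(dy)\,P_{0,x'}(dy')$ is uniformly continuous. Given all the $(X_i,A_i)$, the outcomes are independent with laws $P_{A_i,X_i}$. The conditional mean of $\int\varphi\,d\hat P_{\mathrm{loc}}$ is therefore $n^{-1}\sum_i\Psi(X_i,X_i)+o(1)$, which tends to $\E\varphi(\Delta_{\mathrm{loc}})$. Two matched differences are conditionally independent unless they share a unit. So the conditional variance is at most
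\[
\norm\varphi_\infty^2\,n^{-2}\,\#\{(i,j):\operatorname{dist}(X_i,X_j)\le2r_n\},
\]
which tends to $0$ in probability because the law of $X$ is atomless. Finally, the family $\{P_{a,x}\}$ is $W_1$-compact, so $\norm\cdot_\F$ is uniformly integrable over it. The case $\varphi=\norm\cdot_\F$ follows by truncation.
\end{proof}

\end{document}
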